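# The Cube-Root Step-Size Threshold of Post-Update SAGA under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying, Yuan, and Sayed proved that a SAGA recursion converges under random reshuffling in $O(N\kappa^2\log(1/\epsilon))$ iterations, where $N$ is the number of samples and $\kappa$ is the condition number. Their recursion refreshes its memory at the iterate produced by each update. We determine how far their result can be improved. First, for $\delta$-smooth losses, the step-size can be raised to order $1/(\delta N^{1/3})$, which gives $O((N+N^{1/3}\kappa)\log(1/\epsilon))$ iterations. Second, both orders are optimal when $\kappa$ exceeds a constant multiple of $N^{2/3}$. For any horizon, we construct one problem on which all larger step-sizes make the error grow geometrically and all smaller ones are slow. With replacement, the same recursion needs only $O((N+\kappa)\log(1/\epsilon))$ iterations. For $\kappa\ge N$, reshuffling therefore slows it down by a factor of order $N^{1/3}$ in the worst case.

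## I. Introduction and Motivation

Variance-reduced methods such as SAGA [2] and SVRG [3] minimize an average of $N$ smooth convex losses in $O((N+\kappa)\log(1/\epsilon))$ iterations when samples are drawn with replacement. Implementations often use random reshuffling (RR) instead: each epoch visits every sample once, in a fresh uniformly random order. Ying, Yuan, and Sayed [1] gave the first linear convergence guarantee for a SAGA recursion under RR, with $O(N\kappa^2\log(1/\epsilon))$ iterations. They attribute the gap between the two bounds to the difficulty of analyzing dependent samples, and their experiments favor RR.

The recursion of [1] departs from that of [2] in how it refreshes its memory. After a step on sample $n$, it records the gradient of that sample at the *new* iterate rather than the old one. The lemmas on history variables in [1] are built on this rule. We call the method *post-update SAGA*. With replacement, the difference is harmless. Under RR, as we show, it decides the complexity.

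We know of no improvement on [1] for this recursion, although related methods have been studied. Counting iterations per unit of $\log(1/\epsilon)$, the bounds are $O(N\kappa^2)$ for cyclic SAGA [4] and $O(N\kappa^{3/2})$ for reshuffled SVRG, with improvements for large $N$ [5]. Shuffled variants of Finito [6], SVRG, and SARAH [7] achieve $O(N\kappa)$. For plain stochastic gradient descent, RR can be slower than sampling with replacement on particular problems [8], but its guarantees on smooth convex problems are at least as good, even with step-sizes of order $1/\delta$ [9]. Experiments in [10] show that variance-reduced methods can be sensitive to the sampling order. The lower bounds collected in the recent survey [11] all concern methods without variance reduction.

This paper closes the gap left in [1] from both sides. Theorem 1 lowers the iteration bound from $N\kappa^2$ to $N+N^{1/3}\kappa$. Theorem 2, the main result, shows that the term $N^{1/3}\kappa$ cannot be improved by any constant step-size, even one tuned to the problem. Part of the gap is therefore a property of the algorithm. The upper bound uses the Moreau envelope as an energy function, an idea taken from [12]. The lower bound, like the classical ones in [13], uses a chain of coordinates whose length grows with the horizon.

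We consider the problem
$$
w^\star=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1N\sum_{n=1}^N Q_n(w),
$$
under the conditions of [1].

**Assumption 1 (Loss functions).** Each $Q_n$ is convex and has a $\delta$-Lipschitz gradient, and $J$ is $\nu$-strongly convex.

We write $\kappa=\delta/\nu$ and $\widetilde w=w^\star-w$. The letter $C$ denotes an absolute constant that may change from line to line. We often use the co-coercivity inequality [13], which holds for each $Q_n$ and for $J$:
$$
\|\nabla Q_n(w)-\nabla Q_n(w')\|^2\le\delta\,\big(\nabla Q_n(w)-\nabla Q_n(w')\big)^{\mathsf T}(w-w').\tag{1}
$$

## II. Post-Update SAGA with Random Reshuffling

### A. Operation of the Algorithm

The algorithm keeps a table with one row $a_n\in\mathbb R^M$ per sample. In the notation of [1], this row is the gradient at the $n$-th history variable.

---

**Post-update SAGA with random reshuffling** [1]

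**Initialization:** $w_0^0=0$ and $a_1=\dots=a_N=0$.

**For each epoch** $t=0,1,\dots$, draw a uniform permutation $\sigma^t$. For $i=0,\dots,N-1$, let $n=\sigma^t(i+1)$, let $m_i^t$ be the current average of the rows, and perform
$$
w_{i+1}^t=w_i^t-\mu\big[\nabla Q_n(w_i^t)-a_n+m_i^t\big],\qquad a_n\leftarrow\nabla Q_n(w_{i+1}^t).\tag{2}
$$
Then set $w_0^{t+1}=w_N^t$.

---

Within a fixed epoch, we drop the superscript $t$ and write $n_i=\sigma^t(i+1)$.

### B. Properties of the Table

**Observation 1.** In each epoch, every row is selected exactly once, just before it is overwritten. The row subtracted in (2) is therefore the one present at the start of the epoch. When discussing an epoch of RR, we use $a_n$ for that starting row.

**Observation 2.** Let $e_i=\nabla Q_{n_i}(w_{i+1})-\nabla Q_{n_i}(w_i)$ be the difference between the gradient that is stored and the gradient that is used. Then
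$$
m_{i+1}=m_i+\frac{\nabla Q_{n_i}(w_i)+e_i-a_{n_i}}N=\Big(1-\frac1N\Big)m_i-\frac{w_{i+1}-w_i}{\mu N}+\frac{e_i}N.\tag{3}
$$

Under RR, each $e_i$ enters the average and acts on all remaining steps of the epoch, while the row containing it is never subtracted. With replacement, the two table terms in (2) cancel in expectation, and the argument of [2] carries over.

**Lemma 1 (Sampling with replacement).** Suppose that the indices in (2) are independent and uniform, and that $\mu\le1/(11\delta)$. Then the expectation of
$$
\|\widetilde w\|^2+4\mu^2\sum_{n=1}^N\|a_n-\nabla Q_n(w^\star)\|^2
$$
contracts by the factor $1-\min\{\mu\nu,1/(4N)\}$ at every iteration.

**Proof:** See Appendix A. ∎

### C. Convergence Analysis

Put $s=\mu N$. We begin with a stability estimate for recursions having the structure of (2) and (3).

**Lemma 2 (Perturbation bound).** Let $\mu\delta\le1/2$. Suppose that square-integrable random vectors satisfy, for $0\le i<N$,
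$$
\Delta_{i+1}=\Delta_i-\mu(d_i+\zeta_i+\pi_i),\qquad \pi_{i+1}=\pi_i+\frac{d_i+\zeta_i+\eta_i}N,\qquad \|d_i\|^2\le\delta\,d_i^{\mathsf T}\Delta_i .
$$
Assume that $\pi_0=0$, that $\Delta_0$ is deterministic, and that $\Delta_i$ is measurable with respect to a $\sigma$-field $\mathcal F_i$. Let $\chi_i=(\mathbb E\|\mathbb E[\zeta_i\mid\mathcal F_i]\|^2)^{1/2}$. For $k\le N$, define
$$
\mathcal E_k=\max_{i\le k}\mathbb E\big(\|\Delta_i\|^2+s^2\|\pi_i\|^2\big)+\mu\sum_{i<k}\mathbb E\,d_i^{\mathsf T}\Delta_i .
$$
Then
$$
\mathcal E_k\le C\Big[\|\Delta_0\|^2+\Big(\mu\sum_{i<k}\chi_i\Big)^2+\mu^2\sum_{i<k}\mathbb E\big(\|\zeta_i\|^2+N\|\eta_i\|^2\big)\Big].
$$

**Proof:** See Appendix B. ∎

Consider an epoch that starts at $w$ with table average $m$. We compare it with a reference recursion that does not depend on the permutation:
$$
\bar w_{i+1}=\bar w_i-\mu(u_i+b_i),\qquad b_{i+1}=b_i+\frac{u_i-m}N,\qquad u_i=\nabla J(\bar w_i).\tag{4}
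$$
It starts from $\bar w_0=w$ and $b_0=0$. We also write $\bar m_i=m+b_i$.

Let $\vartheta\in(0,1/20]$ be a small absolute constant, to be fixed in Lemma 3, and assume $N\ge1/\vartheta$. Put $\rho=\mu\lceil\vartheta N\rceil/2$, so that $\vartheta s/2\le\rho\le\vartheta s$. The Moreau envelope of $J$ is
$$
J_\rho(w)=\min_{w'}\Big\{J(w')+\frac{\|w-w'\|^2}{2\rho}\Big\}.
$$
Denote the minimizing point by $w^\circ$, and define
$$
G=\nabla J(w^\circ)=\frac{w-w^\circ}\rho,\qquad D=\rho\|G\|^2+s\|m\|^2,\qquad H=\frac1{\delta N}\sum_{n=1}^N\|a_n-\nabla Q_n(w^\circ)\|^2 .
$$

**Lemma 3 (Reference recursion).** If $\vartheta$ is a sufficiently small absolute constant and $\mu\delta\le1/100$, then
$$
J(\bar w_N)+\frac s2\|\bar m_N\|^2\le J_\rho(w)+\frac s2\|m\|^2-\frac D5,\tag{5}
$$
$$
\max_{i\le N}\big(\|\bar w_i-w^\circ\|^2+s^2\|b_i\|^2\big)+\mu\sum_{i<N}(u_i-G)^{\mathsf T}(\bar w_i-w^\circ)\le CsD.\tag{6}
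$$

**Proof:** See Appendix C. ∎

**Lemma 4 (Deviation from the reference).** Let $\mu\delta\le cN^{-1/3}$ with $c$ sufficiently small, and let $H^+$ be the value of $H$ at the start of the next epoch. Conditioned on the state at the start of the current epoch,
$$
\mathbb E\|w_N-\bar w_N\|^2+s^2\,\mathbb E\|m_N-\bar m_N\|^2\le Cc\,s(D+H),\qquad \mathbb EH^+\le CD+CcH,
$$
where $C$ does not depend on $c$.

**Proof:** See Appendix D. ∎

For a small absolute constant $\gamma\in(0,1]$, let $V_t$ be the value at the start of epoch $t$ of the energy function
$$
V=J_\rho(w)-J(w^\star)+\frac s2\|m\|^2+\gamma H .
$$

**Theorem 1 (Linear convergence up to the threshold).** There are absolute constants $c_0,c_1,N_0>0$ such that, under Assumption 1, if $N\ge N_0$ and
$$
0<\mu\le\frac{c_0}{\delta N^{1/3}},
$$
then $\mathbb EV_{t+1}\le\alpha\,\mathbb EV_t$ with $\alpha=1-c_1\min\{1,\mu\nu N\}$. Consequently,
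$$
\mathbb E\|\widetilde w_0^t\|^2\le2(\mu N+1/\nu)\,\alpha^tV_0 .
$$

**Proof:** See Appendix E. ∎

**Remark.** The largest admissible step-size gives $O((N+N^{1/3}\kappa)\log(1/\epsilon))$ iterations as $\epsilon\to0$. The cube root is needed only to control $e_i$. For the storage rule of [2], this term is absent and the same proof works whenever $\mu\delta(1+\ln N)$ is small. The lower bound below is thus specific to the post-update rule.

## III. A Matching Lower Bound

### A. Construction of the Losses

Fix the numbers
$$
L=10^5,\qquad P=L^2/10,\qquad A=100L^2P,\qquad B=10LP,\qquad \theta=(AN)^{1/3}.
$$
Write $[x]_c=\min\{\max\{x,0\},c\}$, and define
$$
\psi_c(x)=\int_0^x[r]_c\,dr,\qquad \varphi(x)=-0.1-x+\psi_1(x-2).
$$
The function $\varphi$ is convex, nonincreasing, and 1-Lipschitz. It equals $-0.1-x$ for $x\le2$ and $-2.6$ for $x\ge3$.

The coordinates are arranged in stages $k=0,\dots,T$. Stage $k$ has two shared coordinates $v_k,y_k$ and one private coordinate $z_{k,n}$ for each sample $n$. The stage function and the link between consecutive stages are
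$$
F(v,y,z)=\frac{L^2-1}2v^2+\psi_1(v-y)+\theta^{-2}\psi_\theta\big(\theta^2(z-v)\big),
$$
$$
\Gamma(v,y,\hat v,\hat z)=L^{-2}\psi_P\Big(L^2\big(L\hat v+y+\varphi(v)-\theta\hat z\big)\Big).
$$
The losses are
$$
f_n(w)=\frac{\|w\|^2}2+\sum_{k=0}^T4^kF\Big(\frac{(v_k,y_k,z_{k,n})}{2^k}\Big)+\sum_{k=0}^{T-1}4^k\,\Gamma\Big(\frac{(v_k,y_k,v_{k+1},z_{k+1,n})}{2^k}\Big).\tag{7}
$$

### B. Useful Properties

First, each $f_n$ is 1-strongly convex and has zero gradient at the origin. The link $\Gamma$ is convex because it is a nondecreasing convex function of a convex function.

Second, the gradients of $F$ and $\Gamma$ are Lipschitz with constants $L^2+2+2\theta^2$ and $L^2(L^2+2+\theta^2)+P$, respectively. The rescaling in (7) preserves these constants, and each coordinate occurs in at most three of the summands. Hence $\nabla f_n$ is $C_f\theta^2$-Lipschitz for an absolute constant $C_f$, independently of $T$.

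Third, the construction explains the exponent $1/3$. This paragraph is intuition and is not used in the proofs. Let the step-size be $h$. An active link pushes $z_{k+1,n}$ with a force of order $\theta$, so one step moves that coordinate by about $h\theta$. The last term of $F$ has curvature $\theta^2$, and it turns this displacement into a stored gradient of order $h\theta^3$ along $v_{k+1}$. Over about $1/h$ steps, the table average shifts by order $\theta^3/N=A$. If $Nh$ is large, the shift holds $v_{k+1}$ away from zero until the epoch ends. In the next epoch, $v_{k+1}$ falls back faster than $y_{k+1}$, which activates the next link. The mechanism thus starts when the product of step-size and smoothness reaches order $\theta^2/N$, that is, order $N^{-1/3}$.

### C. Divergence Analysis

Run (2) on the losses (7) with step-size $h$, and put
$$
\omega=\frac1{Nh},\qquad \beta=h\theta^3,\qquad \varepsilon=\max\{\omega,\,h\theta^2\}.
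$$
We call stage $k$ *loaded* at the start of an epoch if the following conditions hold, with coordinates and table entries measured in units of $2^k$.

- **(L1)** $3\le v_k\le L$ and $|y_k-1|\le0.01$.
- **(L2)** The $y_k$-entries of the table have modulus at most $3$.
- **(L3)** The $v_k$-entries lie in $[-B\beta,B]$, and their average is at least $-B$.
- **(L4)** For each $n$, $|z_{k,n}|\le Bh\theta$. The $z_{k,n}$-entry has modulus at most $B\theta$ in row $n$ and at most $Bh\theta$ in every other row.
- **(L5)** All coordinates of later stages, and all their table entries, are zero.

Nothing is assumed about earlier stages.

**Lemma 5 (Propagation).** There is an absolute constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and stage $k<T$ is loaded at the start of an epoch, then stage $k+1$ is loaded at the start of the next epoch with probability at least $1-1/N$.

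**Proof:** See Appendix F. ∎

Two additional quadratic coordinates handle the step-sizes that Lemma 5 does not cover.

**Theorem 2 (Optimality of the threshold and the rate).** There are absolute constants $C_0,C_1,N_1$ such that the following holds. Let $N\ge N_1$, $\delta/\nu\ge C_1N^{2/3}$, and $T\ge1$. There exist $N$ losses in dimension $M=(N+2)(T+1)+2$, each $\nu$-strongly convex with a $\delta$-Lipschitz gradient and all minimized at the same point $w^\star\ne0$, such that for every $t\le T$:

**(a)** If $\mu\ge C_0/(\delta N^{1/3})$, then with probability at least $(1-1/N)^t$,
$$
\|\widetilde w_0^t\|^2\ge\tfrac1{12}\,4^t\,\|\widetilde w_0^0\|^2 .
$$

**(b)** If $0<\mu<C_0/(\delta N^{1/3})$, then for every sequence of permutations,
$$
\|\widetilde w_0^t\|^2\ge\tfrac1{12}\,e^{-12\mu\nu Nt}\,\|\widetilde w_0^0\|^2 .
$$

In particular, for every $\mu>0$ and every $t\le T$,
$$
\mathbb E\|\widetilde w_0^t\|^2\ge\frac1{12}\exp\Big(-\frac{12C_0N^{2/3}\,t}\kappa\Big)\|\widetilde w_0^0\|^2 .
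$$

**Proof:** See Appendix G. ∎

**Remark.** The losses do not depend on $\mu$. For large $T$, reducing their mean-square error by a factor $\epsilon\le1/24$ takes $\Omega(N^{1/3}\kappa\log(1/\epsilon))$ iterations with any constant step-size. For large $N$, the step-size $1/(11\delta)$ gives geometric growth under RR and, by Lemma 1, linear convergence with replacement on the same problem. Table I summarizes the bounds.

**Table I.** Iterations of post-update SAGA per unit of $\log(1/\epsilon)$.

| Sampling | Order of step-size | Iterations | Source |
|---|---|---|---|
| Reshuffling | $1/(\delta\kappa N)$ | $O(N\kappa^2)$ | [1] |
| Reshuffling | $1/(\delta N^{1/3})$ | $O(N+N^{1/3}\kappa)$ | Theorem 1 |
| Reshuffling, $\kappa\ge C_1N^{2/3}$ | any | $\Omega(N^{1/3}\kappa)$ | Theorem 2 |
| With replacement | $1/\delta$ | $O(N+\kappa)$ | Lemma 1 |

## IV. Discussion and Future Work

For large $N$ and $\kappa\ge C_1N^{2/3}$, Theorems 1 and 2 identify, up to absolute constants, the best dimension-free step-size range and rate for the SAGA recursion of [1]. They also show that two storage rules with the same guarantees under independent sampling can differ polynomially under RR.

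The constants in the construction are very large, and the result concerns the worst case. It does not conflict with the experiments in [1]. The dimension is of order $NT$, and we do not know whether the threshold is larger when $M\ll N$ or when the losses are quadratic. Time-varying step-sizes and the AVRG method of [1] are not treated here.

## Appendix A: Proof of Lemma 1

Let $g$ be the bracket in (2), and put
$$
X=\nabla J(w)^{\mathsf T}(w-w^\star),\qquad Z=\frac1N\sum_n\|a_n-\nabla Q_n(w^\star)\|^2 .
$$
Conditioned on the current state, $\mathbb Eg=\nabla J(w)$. By (1), $\mathbb E\|g\|^2\le2\delta X+2Z$. The stored gradient differs from $\nabla Q_n(w)$ by at most $\mu\delta\|g\|$, so the next value of $Z$ satisfies
$$
N(\mathbb EZ^+-Z)\le-Z+2\delta X+2\mu^2\delta^2\,\mathbb E\|g\|^2 .
$$
Since $1+8\mu^2\delta^2\le3/2$, the expected change in $\|\widetilde w\|^2+4\mu^2NZ$ is at most
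$$
-2\mu X+8\mu^2\delta X-4\mu^2Z+3\mu^2(\delta X+Z)\le-\mu X-\mu^2Z .
$$
The claim follows from $X\ge\nu\|\widetilde w\|^2$. ∎

## Appendix B: Proof of Lemma 2

Let $X_i=(\Delta_i,\ \Delta_i+s\pi_i)$. Its squared norm is within a factor $3$ of $\|\Delta_i\|^2+s^2\|\pi_i\|^2$. The recursions give
$$
X_{i+1}=X_i-\mu(d_i+\zeta_i,\ 0)+\frac{Y_i}N,\qquad Y_i=(-s\pi_i,\ -s\pi_i+s\eta_i),
$$
and $\|Y_i\|\le2\|X_i\|+s\|\eta_i\|$. We use the three inequalities
$$
\Big\|x+\frac yN\Big\|^2\le\Big(1+\frac1N\Big)\|x\|^2+\frac2N\|y\|^2,\qquad 2\mu^2\|d_i\|^2\le\mu\,d_i^{\mathsf T}\Delta_i,\qquad |\mathbb E\,\zeta_i^{\mathsf T}\Delta_i|\le\chi_i\sqrt{\mathcal E_k}.
$$
For $i<k$, they yield
$$
\mathbb E\|X_{i+1}\|^2+\mu\,\mathbb E\,d_i^{\mathsf T}\Delta_i\le\Big(1+\frac{17}N\Big)\mathbb E\|X_i\|^2+4\mu\chi_i\sqrt{\mathcal E_k}+4\mu^2\,\mathbb E\big(\|\zeta_i\|^2+N\|\eta_i\|^2\big).
$$
Iterating, and using $(1+17/N)^N\le e^{17}$, we obtain
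$$
\mathcal E_k\le C\Big[\|\Delta_0\|^2+\sqrt{\mathcal E_k}\;\mu\sum_{i<k}\chi_i+\mu^2\sum_{i<k}\mathbb E\big(\|\zeta_i\|^2+N\|\eta_i\|^2\big)\Big].
$$
Young's inequality applied to the middle term completes the proof. ∎

## Appendix C: Proof of Lemma 3

Recursion (4) satisfies the hypotheses of Lemma 2 with
$$
\Delta_i=\bar w_i-w^\circ,\qquad d_i=u_i-G,\qquad \zeta_i=G,\qquad \pi_i=b_i,\qquad \eta_i=-m .
$$
Taking $k=N$ gives $\mathcal E_N\le Cs^2(\|G\|^2+\|m\|^2)$, which implies (6) once $\vartheta$ is fixed. In the rest of this proof, $C$ does not depend on $\vartheta$.

*The first steps.* Take $k=\lceil\vartheta N\rceil$, so that $\mu k=2\rho$. Lemma 2 gives
$$
\|\bar w_i-w^\circ\|^2+s^2\|b_i\|^2\le C\rho D\qquad(i\le k).\tag{8}
$$
The point $\bar w_{i+1}$ results from a gradient step on the convex, $\delta$-smooth function $J(\cdot)+b_i^{\mathsf T}(\cdot)$. Since $\mu\delta\le1$,
$$
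J(\bar w_{i+1})-J(w^\circ)+b_i^{\mathsf T}(\bar w_{i+1}-w^\circ)\le\frac{\|\bar w_i-w^\circ\|^2-\|\bar w_{i+1}-w^\circ\|^2}{2\mu}.
$$
Average over $i<k$, and use (8) and $J_\rho(w)=J(w^\circ)+\rho\|G\|^2/2$. Some $j\in\{1,\dots,k\}$ then satisfies
$$
J(\bar w_j)\le J_\rho(w)-\frac\rho4\|G\|^2+C\vartheta D.\tag{9}
$$

*The remaining steps.* For $i\ge j$, write $b_i=p+\Sigma_i-(i/N)m$, where
$$
p=b_j+\frac jNm,\qquad \Sigma_i=\frac1N\sum_{l=j}^{i-1}u_l,\qquad\text{and put}\qquad \bar u^2=\frac1N\sum_{l=j}^{N-1}\|u_l\|^2 .
$$
By (8), $s\|p\|^2\le C\vartheta D$. We also have $\|\Sigma_i\|\le\bar u$ and
$$
\frac1N\sum_{i=j}^{N-1}u_i^{\mathsf T}\Sigma_i=\frac{\|\Sigma_N\|^2}2-\frac{\bar u^2}{2N},\qquad \frac1N\sum_{i=j}^{N-1}\frac iN\|u_i\|\le\frac{\bar u}{\sqrt3}.
$$
Smoothness gives $J(\bar w_{i+1})\le J(\bar w_i)-\mu u_i^{\mathsf T}(u_i+b_i)+\frac12\mu^2\delta\|u_i+b_i\|^2$. Summing over $i\ge j$,
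$$
\frac{J(\bar w_N)-J(\bar w_j)}s\le-\Big(1-\frac1{2N}\Big)\bar u^2+\bar u\|p\|+\frac{\bar u\|m\|}{\sqrt3}+2\mu\delta\big(2\bar u^2+\|p\|^2+\|m\|^2\big).
$$
Now add $\frac12\|\bar m_N\|^2=\frac12\|p+\Sigma_N\|^2\le\frac12(\|p\|+\bar u)^2$, and use
$$
\frac{\bar u\|m\|}{\sqrt3}\le\frac{\bar u^2}3+\frac{\|m\|^2}4,\qquad 2\bar u\|p\|\le\frac{\bar u^2}{10}+10\|p\|^2 .
$$
The coefficient of $\bar u^2$ becomes $-\frac1{15}+\frac1{2N}+4\mu\delta\le0$. Therefore
$$
J(\bar w_N)+\frac s2\|\bar m_N\|^2\le J(\bar w_j)+0.27\,s\|m\|^2+11s\|p\|^2 .
$$
By (9), the right-hand side is at most $J_\rho(w)+\frac s2\|m\|^2-(0.23-C\vartheta)D$. This proves (5) for small $\vartheta$. ∎

## Appendix D: Proof of Lemma 4

By (2)–(4), Lemma 2 applies with $\Delta_i=w_i-\bar w_i$, $\pi_i=m_i-\bar m_i$, $\eta_i=e_i$, and
$$
d_i=\nabla Q_{n_i}(w_i)-\nabla Q_{n_i}(\bar w_i),\qquad \zeta_i=\nabla Q_{n_i}(\bar w_i)-a_{n_i}-(u_i-m).
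$$
Here $\mathcal F_i$ is generated by $n_0,\dots,n_{i-1}$. Write $\mathcal E=\mathcal E_N$.

*Sampling error.* The point $\bar w_i$ is deterministic. Hence $\zeta_i$ is a uniform draw from a fixed family of $N$ vectors with mean zero. By (1),
$$
\mathbb E\|\zeta_i\|^2\le2\delta H+2\delta(u_i-G)^{\mathsf T}(\bar w_i-w^\circ),
$$
so (6) gives $\frac1N\sum_i\mathbb E\|\zeta_i\|^2\le C\delta(D+H)$.

The conditional mean of $\zeta_i$ is the average of this family over the $N-i$ unused indices, which form a uniformly random subset. Thus $\chi_i^2\le\mathbb E\|\zeta_i\|^2/(N-i)$. Put $\bar e^2=\frac1N\sum_i\mathbb E\|e_i\|^2$. Lemma 2 and the Cauchy–Schwarz inequality give
$$
\mathcal E\le C\mu\delta(1+\ln N)\,s(D+H)+Cs^2\bar e^2.\tag{10}
$$

*Storage error.* Smoothness implies
$$
\|e_i\|\le\mu\delta\,\|(u_i-G)+G+b_i+d_i+\zeta_i+\pi_i\| .
$$
Averaged over $i$, the mean squares of these six terms are at most $C\delta D$, $CD/s$, $CD/s$, $\delta\mathcal E/s$, $C\delta(D+H)$, and $\mathcal E/s^2$, respectively. Hence
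$$
s^2\bar e^2\le C(\mu\delta)^2(1+\mu\delta N)\,\big[s(D+H)+\mathcal E\big].\tag{11}
$$
For $c\le1$, the step-size condition gives $\mu\delta(1+\ln N)\le2c$ and $(\mu\delta)^2(1+\mu\delta N)\le2c^2$. For small $c$, (10) and (11) therefore yield $\mathcal E\le Cc\,s(D+H)$. This proves the first claim.

*The new table.* Let $w^{\circ+}$ and $G^+$ correspond to $w_N$. We decompose $\nabla Q_{n_i}(w_{i+1})-\nabla Q_{n_i}(w^{\circ+})$ as
$$
e_i+d_i+\big[\nabla Q_{n_i}(\bar w_i)-\nabla Q_{n_i}(w^\circ)\big]+\big[\nabla Q_{n_i}(w^\circ)-\nabla Q_{n_i}(w^{\circ+})\big].
$$
Using (1), (6), and the fact that $n_i$ runs through all samples, we get
$$
\mathbb EH^+\le4\Big[\frac{\bar e^2}\delta+\frac{\mathcal E}s+CD+\mathbb E\,(G^+-G)^{\mathsf T}(w^{\circ+}-w^\circ)\Big].
$$
By (11), $\bar e^2/\delta\le C(\mu\delta/N+\mu^2\delta^2)(D+H)\le Cc(D+H)$. Since $w_N-w=(w^{\circ+}-w^\circ)+\rho(G^+-G)$, the last expectation is at most $\mathbb E\|w_N-w\|^2/(4\rho)\le C(D+\mathcal E/s)$. The second claim follows. ∎

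## Appendix E: Proof of Theorem 1

The definition of the envelope gives $J_\rho(w_N)\le J(\bar w_N)+\|w_N-\bar w_N\|^2/(2\rho)$. By (6), $s\|\bar m_N\|^2\le CD$. Conditioned on the start of the epoch, Lemma 4 and (5) therefore imply
$$
\mathbb E\Big[J_\rho(w_N)+\frac s2\|m_N\|^2\Big]\le J_\rho(w)+\frac s2\|m\|^2-\frac D5+C\sqrt{c_0}\,(D+H).
$$
Add $\gamma\,\mathbb EH^+\le\gamma CD+\gamma Cc_0H$. Choose $\gamma$ so that $\gamma C\le1/10$, and then choose $c_0$ small. The conditional expectation of $V_{t+1}$ is then at most $V_t-D/20-\gamma H/2$.

Strong convexity gives $J(w^\circ)-J(w^\star)\le\|G\|^2/(2\nu)$, so
$$
V_t\le C\Big(1+\frac1{\nu s}\Big)D+\gamma H .
$$
This proves the contraction. The bound on the error follows from $\rho\le\mu N$ and
$$
V_t\ge\frac\nu2\|w^\circ-w^\star\|^2+\frac{\|w-w^\circ\|^2}{2\rho}\ge\frac{\|\widetilde w\|^2}{2(\rho+1/\nu)}.\qquad∎
$$

## Appendix F: Proof of Lemma 5

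All constants in $O(\cdot)$ are absolute, and $\varepsilon_0$ is taken small in terms of them. The definitions imply
$$
\theta^{-1}\le\varepsilon^2,\qquad h\theta\le\varepsilon/\theta,\qquad 1\le\beta\le\varepsilon\theta,\qquad \beta/N=Ah,\qquad h\beta\le\varepsilon^2/\theta.\tag{12}
$$
In particular, $\theta$ and $N$ are large. We say that iteration $i$ occurs at *time* $ih$, so the epoch lasts for time $1/\omega\ge1/\varepsilon$. A *rate* is an increment divided by $h$.

Measure everything in units of $2^k$. Write $v,y,z_n$ for the coordinates of stage $k$, and $\hat v,\hat y,\hat z_n$ for those of stage $k+1$. Subscripts $i,j,l$ now denote iterations. We delete the link from stage $k+1$ to stage $k+2$, if there is one. Step 7 shows that its gradient vanishes at every resulting iterate, so the deletion does not change the run.

For sample $n$, define
$$
R=[v-y]_1,\qquad U=[\theta^2(z_n-v)]_\theta,\qquad S=\big[L^2(L\hat v+y+\varphi(v)-\theta\hat z_n)\big]_P,
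$$
$$
\hat R=[\hat v-\hat y]_2,\qquad \hat U=[\theta^2(\hat z_n-\hat v)]_{2\theta}.
$$
Earlier stages enter only through the analogue $S^-$ of $S$ for the preceding link, and we use only that $0\le S^-\le P/2$. The partial derivatives of $f_n$ are
$$
\begin{aligned}
\partial_v&=L^2v+R-U+LS^-+\varphi'(v)S, &\qquad \partial_{\hat v}&=L^2\hat v+\hat R-\hat U+LS,\\
\partial_y&=y-R+S, & \partial_{\hat y}&=\hat y-\hat R,\\
\partial_{z_n}&=z_n+U-\theta S^-, & \partial_{\hat z_n}&=\hat z_n+\hat U-\theta S .
\end{aligned}
$$
The derivative along a private coordinate of another sample is that coordinate itself. We write $S_i$ and $S_i^+$ for the values at $w_i$ and $w_{i+1}$, both with sample $n_i$, and likewise for the other quantities.

For a coordinate $x$, let $g_i$ and $g_i^+$ be the corresponding partial derivatives. Let $a_i^x$ be the table entry subtracted at iteration $i$, and let $m_i^x$ be the table average. Put $q=1-1/N$. Solving (3) and summing by parts gives
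$$
\Big|m_i^x-q^im_0^x-\frac1N\sum_{j<i}q^{i-1-j}(g_j^+-g_j)\Big|\le2\omega\max_{j\le i}|x_j|.\tag{13}
$$

**Step 1: Bounds valid for every permutation.** Suppose that $g_i=cx_i+p_i$ and $g_i^+=cx_{i+1}+p_i^+$, with $c\in\{1,L^2\}$. Suppose also that $|x_0|\le K$ and $|a_i^x|,|p_i|,|p_i^+|\le K$, except possibly at one iteration where the bound is $K/h$. We claim that
$$
X:=\max_i|x_i|\le15K,\qquad \max_i|m_i^x|\le10K.\tag{14}
$$
Indeed, $|m_0^x|\le2K$. Applying (13), and summing the terms $c(x_{j+1}-x_j)$ by parts, gives
$$
|m_i^x|\le6K+(2\omega+2c/N)X\le6K+X/4 .
$$
The update $x_{i+1}=(1-hc)x_i+h(a_i^x-p_i-m_i^x)$ gives $X\le5K+\max_i|m_i^x|$. Together these prove (14).

By (L1)–(L5), we may apply (14) with $K=O(h\theta)$ to the private coordinates, with $K=O(1)$ to $y,\hat y$, and with $K=O(\theta)$ to $v,\hat v$. Each of these coordinates therefore changes by $O(h\theta)$ in one iteration. It follows that
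$$
R_i^+-R_i,\quad \hat R_i^+-\hat R_i,\quad S_i^+-S_i\ =\ O(\varepsilon),\qquad U_i^+-U_i=O(\varepsilon\theta).\tag{15}
$$
Now (13) gives $|m_i^y|\le3+O(\varepsilon)$, $m_i^{\hat y}=O(\varepsilon)$, and $m_i^v=O(\varepsilon\theta)$. Hence
$$
y_{i+1}=(1-h)y_i+h(r_i-S_i)\ \text{ with }|r_i|\le8,\qquad \hat y_{i+1}=(1-h)\hat y_i+h\big(\hat R_i+O(\varepsilon)\big).\tag{16}
$$
In particular, $y_i\le8$.

If $v_i\le-2/\theta$, then $U_i=\theta$. The terms that can push $v$ downward total $O(\varepsilon\theta)$, so $v$ increases. Thus $v_i\ge-O(\varepsilon)$ and $-2.6\le\varphi(v_i)\le0$ throughout the epoch.

Until sample $n$ is drawn, $\hat z_n$ and its entire table column are zero. Consequently,
$$
S_i=\big[L^2(L\hat v_i+y_i+\varphi(v_i))\big]_P,\qquad\text{and}\qquad S_i=\begin{cases}0&\text{if }L\hat v_i+y_i\le0,\\ P&\text{if }L\hat v_i+y_i\ge3.\end{cases}\tag{17}
$$

**Step 2: The table average along $\hat v$.** Let $I_i=-m_i^{\hat v}$. By Observation 1 and (L5), $a_i^{\hat v}=0$. Therefore
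$$
\hat v_{i+1}=(1-hL^2)\hat v_i+h\hat U_i+h(I_i-LS_i-\hat R_i),\qquad \hat U_i=[-\theta^2\hat v_i]_{2\theta}.\tag{18}
$$
Iteration $i$ moves $\hat z_{n_i}$ from $0$ to $h(\theta S_i-\hat U_i)$, so
$$
\hat U_i^+=\big[\beta S_i-h\theta^2\hat U_i-\theta^2\hat v_{i+1}\big]_{2\theta}.\tag{19}
$$
With $x_+=\max\{x,0\}$, define $W_0=0$ and
$$
W_{i+1}=qW_i+\xi_i/N,\qquad \xi_i=(\beta S_i-\theta^2\hat v_{i+1})_+-(-\theta^2\hat v_{i+1})_+ .
$$
By (12),
$$
0\le\xi_i/N\le AhP,\qquad \xi_i/N=AhS_i\ \text{ if }\hat v_{i+1}\le0,\qquad \xi_i=0\ \text{ if }\hat v_{i+1}\ge h\theta P.\tag{20}
$$
We claim that, throughout the epoch,
$$
I_i=W_i+O(\varepsilon),\qquad |I_i|\le3LP,\qquad -5LP/\theta^2\le\hat v_i\le3P/L.\tag{21}
$$

Assume inductively that $|I_j|\le3LP$ for $j\le i$. The map $x\mapsto(1-hL^2)x+h[-\theta^2x]_{2\theta}$ is nondecreasing, and the last parenthesis in the update (18) lies in $[-4LP-2,\,3LP]$. Checking the two endpoints shows that $\hat v_j$ stays in the interval in (21) for $j\le i+1$.

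It follows that $\hat U_j=O(1)$ and $\hat v_{j+1}-\hat v_j=O(h)$ for $j\le i$, and that the cap $2\theta$ is never reached in (18) or (19). Hence $\hat U_j^+-\hat U_j=\xi_j+O(\varepsilon)$. Equations (13) and (15) now give $I_j=W_j+O(\varepsilon)$ for $j\le i+1$.

To close the induction, suppose that $W_{i+1}>2LP$, and let $j\le i$ be the last index with $W_j\le2LP$. For $j<l\le i$, (18) gives $\hat v_{l+1}\ge(1-hL^2)\hat v_l+hLP/2$. Thus
$$
\hat v_{l+1}\ge\frac P{2L}\big(1-e^{-L^2h(l-j)}\big)-O(\varepsilon).
$$
This exceeds $h\theta P$ once $h(l-j)\ge C\varepsilon$. By (20), only $O(\varepsilon/h)$ of the terms $\xi_j,\dots,\xi_i$ are nonzero, so $W_{i+1}\le2LP+O(\varepsilon)$. In all cases $|I_{i+1}|\le3LP$, which proves (21).

**Step 3: The favorable event.** We require that
$$
\Big|h\sum_{j<i}(a_j^v-m_0^v)\Big|\le\varepsilon\qquad\text{for all }i\le1/h.\tag{22}
$$
By [14, Theorem 4], a continuous convex function of a sum sampled without replacement has expectation no larger than with replacement. Bernstein's inequality therefore applies. For $i$ draws from a population with variance at most $\sigma^2$ and range at most $b$, the centered sum exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2i\sigma^2+2bx/3))$.

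By (L3), the numbers $B-a_j^v$ lie in $[0,2B\beta]$ and have mean at most $2B$. Their variance is at most $4B^2\beta$. By a union bound and (12), the probability that (22) fails is at most
$$
2N\exp\Big(-\frac{\varepsilon^2}{9B^2h\beta}\Big)\le2N\exp\Big(-\frac\theta{9B^2}\Big)\le\frac1N .
$$
We assume (22) from now on. The rest of the proof is deterministic.

**Step 4: The fall of $v$ saturates the link.** Let $i_1,i_2,i_3$ be the first indices at which $v_i$ is at most $0.92$, $0.4$, and $0.3$, respectively. For $i<\min\{i_3,1/h\}$, we have $U_i=U_i^+=0$. Up to that point, (13) and (L3) give
$$
|m_i^v-m_0^v|\le O(\omega)\Big(1+\max_{j\le i}v_j\Big),\qquad v_{i+1}\le(1-hL^2)v_i+h\big(P+2B+|m_i^v-m_0^v|\big).
$$
Together these imply $v_i=O(1)$ and $m_i^v=m_0^v+O(\varepsilon)$.

The sequence $v_i-h\sum_{j<i}(a_j^v-m_0^v)$ stays within $\varepsilon$ of $v_i$. It decreases at a rate between $L^2v_i-P-1$ and $L^2v_i+LP$. This rate is at least $1.9P$ while $v_i>0.3$, and at most $2LP$ while $v_i\le1$. Since single steps are $O(\varepsilon)$, we conclude that
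$$
hi_3\le\frac6L,\qquad h(i_3-i_1)\le\frac{0.63}{1.9P},\qquad h(i_3-i_2)\ge\frac1{25LP},\tag{23}
$$
and that $v_i\le0.41$ for $i_2\le i\le i_3$.

Up to iteration $i_3$, the terms of (16) other than $S_i$ change $y$ by less than $0.001$. Hence $y_i\le1.011$. For $i<i_1$, we have $y_i+\varphi(v_i)<0$, so stage $k+1$ stays at zero and $S_i=0$. By (23), $y_i\ge0.99-0.332-0.001\ge0.65$ for $i\le i_3$.

For $i_2\le i<i_3$, it follows that $L\hat v_i+y_i+\varphi(v_i)\ge0.14-O(\varepsilon)>P/L^2$. Therefore $S_i=P$ at all these iterations.

**Step 5: The table average becomes large.** Suppose that $W_i\le LP/2$ for all $i\le i_3$. By (18) and (21), whenever $S_i=P$ and $\hat v_i\ge0$, the coordinate $\hat v$ decreases at rate at least $0.4LP$. By (17), this applies whenever $\hat v_i\ge3/L$. Thus $\hat v_{i_2}\le4/L$.

After iteration $i_2$, the coordinate $\hat v$ becomes nonpositive within time $10/(L^2P)+h$. By monotonicity of the map in Step 2, it stays nonpositive until iteration $i_3$. By (23), this lasts for time at least $1/(30LP)$. Using (20) and $q^N\ge1/3$, we obtain
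$$
W_{i_3}\ge\frac13\cdot\frac{AP}{30LP}>LP,
$$
a contradiction. Hence $W_i>LP/2$ for some $i\le i_3$. Since $W_{i+1}\ge qW_i$, (21) gives
$$
I_i\ge LP/7\qquad\text{for all }i_3\le i\le N.\tag{24}
$$

**Step 6: The coordinate $\hat v$ rises and stays high.** We first note that $L\hat v_i\le8-y_i+3S_i$. This is immediate if $L\hat v_i+y_i\le3$. Otherwise $S_i=P$, and it follows from $L\hat v_i\le3P$ and $y_i\le8$.

Let $Y_i=\hat v_i/L-4y_i$. For $i\ge i_3$, equations (16), (18), and (24) give
$$
\frac{Y_{i+1}-Y_i}h\ge\frac P7-L\hat v_i+3S_i+4y_i-33\ge\frac P7+5y_i-41\ge\frac P8-\frac54Y_i .
$$
Since $Y_{i_3}\ge-5$, at all times after $0.041$ we have
$$
Y_i\ge\frac P{10}\big(1-e^{-0.05}\big)-5\ge0.0048P .
$$
Because $\hat v_i/L\le0.3$, this implies $y_i\le-P/1000=-10L$.

From then on, (17) gives $S_i=0$ whenever $\hat v_i\le10$. In that case $\hat v$ increases at rate at least $LP/7-10L^2-2\ge LP/8$. Its single steps are $O(h)$. Hence $\hat v_i\ge9$ from time $0.05$ until the epoch ends.

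**Step 7: Stage $k+1$ is loaded.** By (16),
$$
-O(\varepsilon)\le\hat y_i\le2\min\{ih,1\}+O(\varepsilon).
$$
The deleted link has zero gradient whenever $\hat y_i/2+\varphi(\hat v_i/2)<0$. Before time $0.05$, this quantity is at most $0.05-0.1+O(\varepsilon)$. Afterwards, it is at most $1-2.6+O(\varepsilon)$. The link is therefore inactive at all iterates $w_0,\dots,w_N$. This justifies its deletion and proves (L5).

After time $0.05$ we have $\hat R_i=2$, so (16) gives $\hat y_N=2+O(\varepsilon)$. Also, $9\le\hat v_N\le0.3L$. Dividing by $2$ to change units gives (L1). The new $\hat y$-entries have modulus at most $2+O(\varepsilon)$, which gives (L2).

By (19) and (21), the new $\hat v$-entries lie in $[-\beta P-6LP,\,5LP]$, and their average is $-I_N\ge-3LP$. This gives (L3).

Finally, (14) applies to $\hat z_n$ with $K=(P+2)h\theta$. Thus $\hat z_n$, and its entries outside row $n$, have modulus at most $15(P+2)h\theta$. Its entry in row $n$ has modulus at most $(P+3)\theta$. This gives (L4). ∎

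## Appendix G: Proof of Theorem 2

Let $c=\min\{1/C_f,\ \varepsilon_0/8\}$ and $\lambda=c\delta/\theta^2$. Add two scalar coordinates $p,r$ and use the losses
$$
\lambda f_n(w)+\frac\delta2p^2+\frac\nu2r^2 .
$$
Set $C_0=A^{2/3}/(c\varepsilon_0)$ and $C_1=24C_0$. The gradients are $\delta$-Lipschitz. Since $\kappa\ge C_1N^{2/3}$, we have $\lambda\ge\nu$, so each loss is $\nu$-strongly convex.

Start with a zero table at the point where $v_0=3$, $y_0=p=r=1$, and all other coordinates vanish. Its squared distance from the minimizer is $12$. Translating the losses moves this starting point to the origin, as the algorithm requires, and does not affect the errors. We work in the untranslated coordinates. The three blocks evolve separately, driven by the same permutations.

*Case 1: $C_0N^{-1/3}\le\mu\delta\le8$.* The first block runs on (7) with step-size $h=\mu\lambda$. Here $h\theta^2\le8c\le\varepsilon_0$ and $Nh\ge1/\varepsilon_0$. Stage $0$ is loaded initially. By Lemma 5, stage $t$ is loaded after $t$ epochs with probability at least $(1-1/N)^t$. On that event, $v_t\ge3\cdot2^t$.

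*Case 2: $\mu\delta>8$.* Number the iterates consecutively across epochs, and take $N\ge16$. Two consecutive sampled indices can coincide only at an epoch boundary. With probability at least $(1-1/N)^t$, this never happens during the first $t$ epochs.

On that event, suppose that $|p|$ has at least doubled at each iteration so far. The table entries are zeros or $\delta$ times distinct iterates. The entry subtracted at iteration $i$ has modulus at most $\delta|p_i|/2$, and the average has modulus at most $2\delta|p_i|/N$. Hence
$$
|p_{i+1}|\ge\Big[\mu\delta\Big(\frac12-\frac2N\Big)-1\Big]|p_i|\ge2|p_i| .
$$
Cases 1 and 2 prove (a).

*Case 3: $\mu\delta<C_0N^{-1/3}$.* Here $\mu\nu N\le1/24$. We show by induction that $|r_{i+1}-r_i|\le5\mu\nu r_i$. Every table entry is zero or $\nu$ times one of the last $2N$ iterates. By the induction hypothesis, these iterates are positive and at most $(1-5\mu\nu)^{-2N}r_i\le2r_i$. The bracket in (2) therefore has modulus at most $5\nu r_i$, as required. After $t$ epochs,
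$$
r\ge(1-5\mu\nu)^{Nt}\ge e^{-6\mu\nu Nt},
$$
which proves (b).

The bound in expectation follows from (a), (b), and $4(1-1/N)\ge1$. ∎
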